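# Near-Optimal Calibration Budgets for Mixed-Precision Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration for mixed-precision quantization commonly evaluates one list of precision profiles on every input. For $G$ tensors and an interaction model with $P$ profiles, estimating the mean loss of every allocation within $\varepsilon$ in this way takes order $GP/\varepsilon^2$ evaluations. We show that the factor $G$ is unnecessary. Fix the interaction order and the precision menu, and suppose each input's loss belongs to the model and lies in $[0,1]$. Then $\widetilde O(P/\varepsilon^2)$ scalar evaluations suffice, with $O(\log G)$ spent on each input. For small $\varepsilon$, this is optimal up to logarithms in every such model. For losses outside the model, the same procedure estimates the model's least-squares approximation, at a cost governed by the total sensitivity of the loss. We also determine the value of retaining outputs. For bounded additive outputs under squared loss, the optimal budget is $\widetilde\Theta(G^2/\varepsilon^2)$ with scalar losses and $\widetilde\Theta(G/\varepsilon^2)$ with output vectors. These last rates also govern the selection of one good allocation, provided storage permits upgrading half the tensors, $G$ is large, and $\varepsilon$ is small but at least $2^{-G}$. All bounds count forward evaluations rather than running time.

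## 1 Introduction

A calibration budget has two uses. More profiles reveal how tensors interact, and more inputs reduce sampling error. The study [1] finds that these uses compete: quadratic scalar profiles approximate the loss better than additive ones, yet select worse allocations at a matched budget. It also finds that retaining output vectors can help without adding evaluations. Its comparisons do not determine whether the competition is unavoidable, or how much outputs can save.

We answer both questions, up to logarithmic factors, for bounded losses of fixed interaction order. Uniform estimation needs about $P$ distinct allocations and about $G/\varepsilon^2$ distinct inputs, so a complete profile table pays for their product. An adaptive procedure does not. It spends a few evaluations on each input to locate one change that matters for that input, and then reweights the change. The total is roughly the cost of profiling $1/\varepsilon^2$ inputs.

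For pairwise interactions, this lowers the budget from $G^3/\varepsilon^2$ to about $G^2/\varepsilon^2$. When the pairwise loss comes from additive outputs, observing those outputs removes a second factor of $G$. This needs a different procedure, which examines many inputs briefly and a few inputs closely.

**Relation to prior work.** HAWQ-V3 allocates precision from additive sensitivities [2], and CLADO measures pairwise interactions with forward evaluations [3]. The closest theoretical result is due to van Doornmalen, Molina, Verdugo, and Verschae [4]. They prove that uniformly learning a bounded degree-$r$ polynomial in $G$ bits takes $\Theta(G^{r+1}/\varepsilon^2)$ queries under independent noise, and $\Theta(G^r)$ without noise. Calibration can evaluate the same input repeatedly, and we show that this essentially restores the noiseless exponent. Our lower bounds use Gaussian priors and a trace argument, as theirs do, but must allow input reuse and cover selection. Reuse of randomness is known to help in zeroth-order convex optimization [5].

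Several ingredients are standard. Filmus et al. bound the sensitivity of bounded polynomials [6]. Rubinfeld and Vasilyan find influential edges of monotone Boolean functions by bisecting random paths [7]. We also borrow from precision sampling [8], multilevel Monte Carlo [9], and randomized range finding [10].

## 2 Measurements and budgets

### 2.1 Observation model

An allocation $a$ assigns one of $q\ge2$ bit widths to each of $G\ge2$ tensors. An input $x$ from an unknown law has loss $\ell(a,x)\in[0,1]$, and $R(a)=\mathbb E_x\ell(a,x)$. A procedure may draw new inputs and evaluate any allocation on any input already drawn. Its choices may be adaptive and random, but it learns only through these evaluations. Each costs one unit. Charging also for teacher evaluations, as in [1], at most doubles the budget. Budgets are caps that hold on every run.

A procedure *$\varepsilon$-calibrates* if it returns $\widehat R$ with $\max_a|\widehat R(a)-R(a)|\le\varepsilon$. It *$\varepsilon$-selects* from a feasible set if it returns a feasible allocation within $\varepsilon$ of the feasible minimum of $R$. Unless stated otherwise, success must have probability at least $2/3$ on every instance. One $\varepsilon$-calibration gives $2\varepsilon$-selection for all feasible sets at once.

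Call a feasible set *wide* if some $\lfloor G/2\rfloor$ tensors can take the two lowest widths in any combination while all others take the lowest. For equal-sized tensors, a storage limit halfway between the two lowest uniform precisions gives a wide set.

An *interaction model* of order $r$ is a family $\mathcal S$ of subsets of $[G]$, each of size at most $r$, that contains the singletons and is closed under taking subsets. Let $V$ be the span of the functions that depend only on the tensors in one member of $\mathcal S$. Its dimension

$$P=\sum_{S\in\mathcal S}(q-1)^{|S|}$$

is the number of anchored profiles that determine a function in $V$. The *complete* model contains all sets of size at most $r$, and has $P=\Theta_{r,q}(G^r)$. Write $\Pi$ for orthogonal projection onto $V$ under the uniform law on allocations.

Let $a^{g,b}$ change tensor $g$ to width $b$. The *sensitivity* of a function $f$ is

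$$\Lambda(f)=\max_a\sum_g s_g(f,a),\qquad s_g(f,a)=\max_b|f(a^{g,b})-f(a)|.$$

Constants $c,C>0$ may change between occurrences, and subscripts show their dependence. Tildes hide powers of $\log(G/\varepsilon)$, with $r$ and $q$ fixed.

### 2.2 Main results

**Theorem 1.** *Suppose $\mathbb E_x\Lambda(\ell(\cdot,x))^2\le\Lambda^2$ for a known $\Lambda\ge1$, and let $0<\varepsilon,\delta\le1/3$. For every interaction model of order $r$, a procedure with at most $\lceil\log_2G\rceil+2$ scalar evaluations per input, and*

$$C_{r,q}\,\frac{\Lambda^2P}{\varepsilon^2}\,\log^{r+6}(G/\delta)$$

*in total, returns $\widehat R$ with $\max_a|\widehat R(a)-\Pi R(a)|\le\varepsilon$ with probability at least $1-\delta$. If every $\ell(\cdot,x)$ belongs to $V$, then $\Pi R=R$ and one may take $\Lambda=2r^2$.*

The first assertion makes no assumption about interaction order. In general, minimizing $\widehat R$ over a feasible set has regret at most $2\varepsilon+2\|R-\Pi R\|_\infty$ on the stated event.

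**Theorem 2.** *The following lower bounds hold even if every $\ell(\cdot,x)$ belongs to $V$. Let $\varepsilon$ be below a small absolute constant.*

*(a) In every model, $\varepsilon$-calibration requires at least $cP/(\varepsilon^2\log(P/\varepsilon))$ evaluations and more than $P/2$ distinct allocations.*

*(b) In every model, $\varepsilon$-calibration and $\varepsilon$-selection from a wide set each require at least $cG/\varepsilon^2$ distinct inputs.*

*(c) In the complete model of order $r\ge2$, if $G\ge C_r$ and $2^{-G}\le\varepsilon\le c_r$, then $\varepsilon$-selection from a wide set requires at least $c_rG^r/\varepsilon^2$ evaluations.*

By (a) and (b), a table of fixed size that evaluates the same allocations on every input needs $\Omega(GP/\varepsilon^2)$ entries to calibrate. Theorem 1 therefore improves on every such table by nearly a factor of $G$.

The *additive-output class* has $\ell(a,x)=|z(a,x)|^2\le1$, where the Euclidean error vector satisfies

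$$z(a,x)=z(a^0,x)+\sum_g\big[z((a^0)^{g,a_g},x)-z(a^0,x)\big]$$

for a reference allocation $a^0$. This covers the squared and Fisher losses of [1] when its output reconstruction is exact and clipping is inactive. An *output evaluation* returns $z(a,x)$ for one unit.

**Theorem 3.** *In the additive-output class, for $0<\varepsilon,\delta\le1/3$,*

$$C_q\,\frac{G}{\varepsilon^2}\,\log^{13}\frac{G}{\varepsilon\delta}$$

*output evaluations suffice to $\varepsilon$-calibrate with probability at least $1-\delta$. If $G\ge C$ and $2^{-G}\le\varepsilon\le c$, then $\varepsilon$-selection from a wide set in this class requires $cG/\varepsilon^2$ output evaluations, or $cG^2/\varepsilon^2$ evaluations when only losses are observed.*

| Procedure | Observes | Evaluations |
|---|---|---|
| Quadratic scalar scoring [1] | Losses | $\Theta(G^3/\varepsilon^2)$ |
| Output scoring [1] | Outputs | $\Theta(G^2/\varepsilon^2)$ |
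| Best procedure | Losses | $\widetilde\Theta(G^2/\varepsilon^2)$ |
| Best procedure | Outputs | $\widetilde\Theta(G/\varepsilon^2)$ |

*Table 1: Worst-case budgets for selection in the additive-output class, under the conditions of Theorem 3.*

The two scores in Table 1 reconstruct each input's loss exactly, from $\Theta(G^2)$ and $\Theta(G)$ profiles respectively. Hoeffding's inequality and a union bound show that $O(G/\varepsilon^2)$ inputs suffice for them. Section 5.3 shows that this many are necessary. The upper bound in the third row is Theorem 1 with $r=2$.

## 3 Calibration from scalar losses

### 3.1 Sampling one change

Fix an input. Write $f=\ell(\cdot,x)$, $h=\lceil\log_2G\rceil$, and $T=2^h$. Generate a walk $a_0,\ldots,a_T$ as follows. The start $a_0$ is uniform. Step $t$ chooses a uniform tensor $g_t$ and resamples its width uniformly. Put $\Delta_t=f(a_t)-f(a_{t-1})$. The sum of $\Delta_t$ over an interval is determined by evaluations at its two ends.

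To *bisect* a dyadic interval of steps, repeatedly keep the half whose sum has larger absolute value, breaking ties to the left. Choose $u$ uniformly from $\{0,\ldots,h\}$, choose a uniform dyadic interval of length $2^u$, and bisect it. Let $\tau$ be the resulting step. Let $p_t$ be the probability that $\tau=t$, conditional on the walk.

**Lemma 4.** *The step $\tau$, its increment $\Delta_\tau$, and its probability $p_\tau>0$ can be computed from $h+2$ evaluations. For every $t$,*

$$|\Delta_t|\;\mathbb E\big[1/p_t\mid a_{t-1},g_t,a_t\big]\le10h^2\Lambda(f).\tag{1}$$

*Proof.* Let $m(t)$ be the largest $u$ for which bisecting the length-$2^u$ interval containing $t$ ends at $t$. Bisection of the smaller dyadic intervals containing $t$ also ends there. Hence

$$p_t=\frac{2^{m(t)+1}-1}{(h+1)T}\ge\frac{2^{m(t)}}{(h+1)T}.$$

Evaluate $a_0$, $a_T$, and the midpoints of the $h$ nontrivial dyadic intervals containing $\tau$. These include every point used to find $\tau$, and they determine $\Delta_\tau$ and $m(\tau)$.

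For (1), assume $\Delta_t\ne0$. If $|\Delta_t|$ exceeds the sum of the other absolute increments in an interval, the triangle inequality forces bisection of that interval to end at $t$. The walk is stationary and reversible. Conditional on step $t$, each other increment therefore has expected absolute value at most $\Lambda(f)/G$. Markov's inequality gives

$$\Pr\big[m(t)<u\mid a_{t-1},g_t,a_t\big]\le\frac{2^u\Lambda(f)}{G|\Delta_t|}.$$

Splitting over the values of $m(t)$, the conditional mean of $2^{-m(t)}$ is at most $1/T+2h\Lambda(f)/(G|\Delta_t|)$. Since $T<2G$ and $|\Delta_t|\le\Lambda(f)$, the left side of (1) is at most $(h+1)(1+4h)\Lambda(f)$. ∎

### 3.2 Estimating every allocation

Define the degree of a tensor by

$$d_g=\sum_{S\in\mathcal S,\ g\in S}(q-1)^{|S|}.$$

Then $1\le d_g\le P$ and $\sum_gd_g\le rP$. Assign each nonempty $S\in\mathcal S$ to one of its tensors of least degree, and let $\mathcal S_g$ collect the sets assigned to $g$. For a target allocation $b$, put

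$$K_g(b,a)=\sum_{S\in\mathcal S_g}\prod_{i\in S}\big(q\mathbf 1\{a_i=b_i\}-1\big).$$

The product indexed by $S$ is the kernel of the projection onto the ANOVA component $S$. Distinct products are orthogonal in $a$. Thus, for uniform $a$,

$$\Pi f(b)=\mathbb E_af(a)+\sum_g\mathbb E_a[f(a)K_g(b,a)],\qquad \mathbb E_aK_g(b,a)^2\le d_g.\tag{2}$$

Group the tensors into $I_j=\{g:2^j\le d_g<2^{j+1}\}$. There are $J=O_{r,q}(\log G)$ nonempty groups. From one input, form

$$Y_j(b)=\frac GT\,\frac{\Delta_\tau}{p_\tau}\,K_{g_\tau}(b,a_\tau)\,\mathbf 1\{g_\tau\in I_j\}.$$

*Proof of Theorem 1.* We first compute the mean. Averaging over $\tau$ removes $1/p_\tau$ and gives a sum over all $T$ steps. Given $g_t=g$ and $a_{t-1}$, the kernel $K_g(b,a_t)$ has mean zero, because every set in $\mathcal S_g$ contains the resampled tensor. The term $f(a_{t-1})$ therefore drops out. Since $a_t$ is uniform and independent of $g_t$,

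$$\mathbb E[Y_j(b)\mid x]=\sum_{g\in I_j}\mathbb E_a[f(a)K_g(b,a)].$$

Together with (2), this shows that $f(a_0)+\sum_jY_j(b)$ has mean $\Pi R(b)$.

Next we bound the second moment. Using (1) and $|\Delta_t|\le s_{g_t}(f,a_t)$,

$$\begin{aligned}
\mathbb E[Y_j(b)^2\mid x]
&=\frac{G^2}{T^2}\sum_t\mathbb E\Big[\frac{\Delta_t^2}{p_t}K_{g_t}(b,a_t)^2\,\mathbf 1\{g_t\in I_j\}\Big]\\
&\le10h^2\Lambda(f)\,\mathbb E_a\sum_{g\in I_j}s_g(f,a)K_g(b,a)^2\\
&\le10h^2\Lambda(f)^2\,\mathbb E_a\max_{g\in I_j}K_g(b,a)^2 .
\end{aligned}$$

Hypercontractivity states that a function $K$ of order at most $r$ on a uniform $q$-ary product space satisfies $\|K\|_\nu^2\le(\nu q)^r\|K\|_2^2$ for $\nu\ge2$ [11, Theorem 10.21]. Take $\nu=2+2\ln G$ and bound the maximum by the $\ell_\nu$ norm. By (2), the last expectation is at most $e(\nu q)^r2^{j+1}$. Hence

$$\operatorname{Var}Y_j(b)\le\sigma_j^2:=C_{r,q}\Lambda^2\,2^j\log^{r+2}G.\tag{3}$$

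The function $Y_j(b)$ depends on $b$ only through tensors of degree at least $2^j$, because each set was assigned to a tensor of least degree. There are at most $G_j=rP/2^j$ such tensors. A group with larger variance thus needs a smaller union bound.

Draw $n$ independent inputs. For each $j$, split them into

$$k_j=\big\lceil8\big(G_j\ln q+\ln((J+1)/\delta)\big)\big\rceil$$

blocks of equal size, discarding any remainder. Estimate $\mathbb EY_j(b)$ by the median of the block means. By Chebyshev's and Hoeffding's inequalities, the error exceeds $\sigma_j\sqrt{8k_j/n}$ with probability at most $e^{-k_j/8}$. A union bound over at most $q^{G_j}$ restrictions of $b$ leaves failure probability $\delta/(J+1)$.

Since $2^j\le P$, equation (3) gives

$$\sigma_j^2k_j\le C_{r,q}\Lambda^2P\log^{r+3}(G/\delta).$$

Thus $n=C_{r,q}\Lambda^2P\varepsilon^{-2}\log^{r+5}(G/\delta)$ makes every group's error at most $\varepsilon/(J+1)$, and also ensures $n\ge k_j$. The sample mean of $f(a_0)\in[0,1]$ meets the same error and failure bounds. Add these $J+1$ estimates to obtain $\widehat R$. Each input costs $h+2$ evaluations.

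It remains to bound the sensitivity of an order-$r$ function $f$ with values in $[0,1]$. We use the argument of [6]. Fix $a$ and a maximizing change for each tensor. Apply each change that increases $f$ independently with probability $t$. The expected value of $f$ is a polynomial in $t$ of degree at most $r$ that maps $[0,1]$ into $[0,1]$. Its derivative at zero is the sum of those increases, and is at most $r^2$ by the Markov brothers' inequality. The decreases obey the same bound, so $\Lambda(f)\le2r^2$. ∎

## 4 Calibration from output vectors

This section proves the upper bound in Theorem 3.

### 4.1 Reduction to matrix products

For each input, collect $z(a^0,x)$ and the singleton output changes as the $d=1+G(q-1)$ columns of a matrix $D$. Then $z(a,x)=Dv(a)$, where $v(a)\in\{0,1\}^d$ does not depend on $x$.

A signed sum of the columns belonging to one width is the difference of two outputs. Hence any product $Dv$ with $v\in\{-1,0,1\}^d$ costs at most $2q$ evaluations and has norm at most $2q$. After rescaling $D$ and $\varepsilon$, we may assume

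$$|Dv|\le1\quad\text{for all }v\in[-1,1]^d.\tag{4}$$

It suffices to estimate $H=\mathbb E D^\top D$ so that $|v^\top(\widehat H-H)v|\le\varepsilon$ on this cube.

Write $D_g$ for column $g$. By duality, (4) gives $\sum_g|\langle u,D_g\rangle|\le|u|$ for every $u$. Take $u=Q\gamma$, where $Q$ is an orthogonal projector of rank $j$ and $\gamma$ is standard Gaussian. Averaging gives

$$\sum_g|QD_g|\le2\sqrt j.\tag{5}$$

All output-space matrices below act on the range of $D$, whose dimension is at most $d$.

Put $L=\lceil C\ln(d/(\varepsilon\delta))\rceil$ with $C$ large. Call a probability *negligible* if it is at most $\operatorname{poly}(d,L)e^{-cL}$. We use only $\operatorname{poly}(d,L,1/\varepsilon)$ such events, so their total probability is below $\delta$.

**Lemma 5.** *Let $X_i$ be independent positive semidefinite matrices of dimension at most $d$ and norm at most $\rho$. Put $M=\sum_i\mathbb EX_i$. For $0<\eta\le1$, except with negligible probability,*

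$$\pm\Big(\sum_iX_i-M\Big)\preceq\eta M+\frac{\rho L}{\eta}I.$$

*Proof.* Conjugate by $(M+\rho L\eta^{-2}I)^{-1/2}$. The centered terms then have norm at most $\eta^2/L$, and the sum of their expected squares also has norm at most $\eta^2/L$. By the matrix Bernstein inequality [12, Theorem 1.4], their sum has norm above $\eta$ with probability at most $2de^{-3L/8}$. ∎

The next lemma samples columns in proportion to norms that are not known in advance.

**Lemma 6.** *Let $c_1,\ldots,c_d$ be vectors with $\sum_g|c_g|\le\Gamma$, and let $K\ge L$ be an integer. Let $S$ contain each $g$ independently with probability $p_g=\min\{1,K|c_g|/\Gamma\}$. Using $O(KL^3)$ subset sums, one can generate $S$ and its vectors, except with negligible probability.*

*Proof.* Draw independent uniform $\omega_g\in[0,1]$ and define $S=\{g:\omega_g\le p_g\}$. Except with negligible probability, all $\omega_g>2^{-L}$. For $0\le i<L$, set

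$$S_i=\{g:\omega_g\le2^{-i}\},\qquad \theta_i=2^{-i-1}\Gamma/K.$$

Every $g\in S$ lies in some $S_i$ with $|c_g|>\theta_i$: choose $i$ with $2^{-i-1}<\omega_g\le2^{-i}$.

The sum $\sum_{g'\in S_i}\min\{|c_{g'}|/\theta_i,1\}$ has independent terms in $[0,1]$ and mean at most $2K$. By Chernoff's inequality it is at most $4K$, except with negligible probability.

Distribute $S_i$ at random among $8K$ buckets. With probability at least $1/2$, the other members of $g$'s bucket contribute less than $1$ to this sum. Their norms then total less than $\theta_i<|c_g|$. Bisecting that bucket, always keeping the half with the larger norm of its sum, finds $g$.

Bisect every bucket, and repeat the distribution $L$ times for each $i$. Query every vector found, and retain it if $\omega_g\le p_g$. Each member of $S$ is missed with probability at most $2^{-L}$. ∎

We analyze exact samples from Lemma 6. The implemented procedure differs from this ideal one only with negligible probability.

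### 4.2 Splitting one input into levels

Let $k$ range over the powers of two up to $k_*$, the first that is at least $d$. Draw independent uniform sign vectors $b_1,b_2,\ldots$. For $k<k_*$, let $Q_k$ project onto the span of $Db_1,\ldots,Db_k$. Let $Q_{k_*}$ project onto the range of $D$, and put $Q_{1/2}=0$. The projector $F_k=Q_k-Q_{k/2}$ has rank at most $k$ and costs $O(k)$ products.

Apply Lemma 5 with $\eta=1/2$ to the matrices $(Db_i)(Db_i)^\top$, which have mean $DD^\top$ and norm at most $1$. Their sum over $i\le k$ vanishes on the complement of the range of $Q_k$, so $\|(I-Q_k)D\|^2\le4L/k$. Consequently, except with negligible probability,

$$\|F_kD\|^2\le8L/k.\tag{6}$$

For $k=1$ this follows from (4). Moreover, $H=\sum_kH_k$, where $H_k=\mathbb E[D^\top F_kD]$.

**Lemma 7.** *From one input and $O(kL^5)$ products, one can form positive semidefinite matrices $Z^+,Z^-$ such that*

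- *$\mathbb E(Z^+-Z^-)=H_k$;*
- *$v^\top(\mathbb EZ^\pm)v\le2L$ for all $v\in[-1,1]^d$;*
- *$\|Z^\pm\|\le CL^2/k$ except with negligible probability, and $\|Z^\pm\|\le4dL$ always.*

*Proof.* Put $K=kL$ and start with $Q=F_k$. We describe one round for a current projector $Q$ of rank $1\le j\le k$. Apply Lemma 6 to $c_g=QD_g$ with $\Gamma=2\sqrt j$, as allowed by (5). Zero columns are ignored throughout. Define

$$\Sigma=\sum_g(p_g^{-1}-1)c_gc_g^\top,\qquad \widehat\Sigma=\sum_{g\in S}\frac{1-p_g}{p_g^2}\,c_gc_g^\top.$$

Whenever $p_g<1$, we have $|c_g|/p_g=2\sqrt j/K$. Thus $\operatorname{tr}\Sigma\le4j/K\le1$, and each term of $\widehat\Sigma$ has norm at most $4j/K^2\le4/(KL)$. Also $\mathbb E\widehat\Sigma=\Sigma$ and $\mathbb E|S|\le K$. Except with negligible probability, Chernoff's inequality and Lemma 5 give

$$|S|\le2K,\qquad \operatorname{tr}\widehat\Sigma\le8j/K,\qquad \Sigma\preceq2\widehat\Sigma+(16/K)I.$$

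Within the range of $Q$, let $Q'$ project onto the top $\lfloor j/2\rfloor$ eigenvectors of $\widehat\Sigma$. Put $U=Q-Q'$. The remaining eigenvalues are at most $16/K$, so

$$\|U\Sigma U\|\le48/K.\tag{7}$$

Draw a fresh sample with the same probabilities, and let $\chi_g$ be its indicators. Let $Y$ be the matrix with columns $\chi_gUc_g/p_g$, and set

$$X^+=Y^\top Y,\qquad X^-=\operatorname{diag}\Big(\chi_g\frac{1-p_g}{p_g^2}|Uc_g|^2\Big).$$

Conditional on the earlier choices, an entrywise calculation gives $\mathbb E(X^+-X^-)=D^\top UD$. The matrix $\mathbb EX^-$ is diagonal, with trace at most $\operatorname{tr}\Sigma\le1$. By (4), both conditional means therefore have quadratic form at most $2$ on the cube.

We have $\|X^-\|\le4/(KL)$. To bound $\|X^+\|=\|YY^\top\|$, note that

$$\mathbb E\,YY^\top=UDD^\top U+U\Sigma U,$$

which has norm $O(L/k)$ by (6) and (7). The terms of $YY^\top$ with $p_g=1$ are deterministic, and the others have norm at most $4/(KL)$. Lemma 5, applied to the random terms, gives $\|X^+\|\le CL/k$ except with negligible probability. Every column of $Y$ has norm at most $2$, so $\|X^+\|\le4d$ always.

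Continue with $Q'$ in place of $Q$. The rank halves, so there are at most $L$ rounds, and the projectors $U$ sum to $F_k$. Summing $X^\pm$ over the rounds gives $Z^\pm$. Each round costs $O(KL^3)$ products. ∎

### 4.3 Averaging the levels

Put $\rho_k=CL^2/k$. Replace $Z^\pm$ by zero when its norm exceeds $\rho_k$. By Lemma 7, this changes its quadratic form's mean on the cube by at most $4d^2L$ times a negligible probability. Summed over levels and signs, that bias is below $\varepsilon/2$.

Average each truncated matrix over $n_k$ fresh inputs. By Lemma 5, its deviation from its mean, as a quadratic form on the cube, is at most

$$2L\eta+\frac{\rho_kLd}{\eta n_k}.$$

Take $\eta=\varepsilon/(16L^2)$ and $n_k=\lceil CdL^7/(k\varepsilon^2)\rceil$. The deviation is then at most $\varepsilon/(4L)$. There are two signs and at most $L$ levels, so the total error, including bias, is at most $\varepsilon$.

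Since $k\le2d$, level $k$ costs $O(n_kkL^5)=O(dL^{12}/\varepsilon^2)$ products. Summing over levels proves the upper bound in Theorem 3. ∎

## 5 What no procedure can avoid

### 5.1 Gaussian observations with reused inputs

Let $W,\xi_1,\xi_2,\ldots$ be independent standard Gaussian vectors of a common dimension, and let $\Phi(a)$ be a feature vector. Suppose that evaluating $a$ on input $i$ reveals

$$\langle\tau W+\sigma\xi_i,\Phi(a)\rangle.\tag{8}$$

Here and below, $\tau$ and $\sigma$ are scale parameters. Each query is a linear functional of the joint Gaussian vector.

Orthonormalize these functionals in the order they are asked. Let $y_t$ be the value of the $t$-th orthonormal functional, and let $e_t$ be its $W$-component. A linearly dependent query reveals nothing; give it $e_t=0$ and an independent standard Gaussian $y_t$. The vector $e_t$ is determined before $y_t$ is observed. Put $A_t=\sum_{s\le t}e_se_s^\top$.

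**Lemma 8.** *The $y_t$ are independent standard Gaussians. After $B$ queries, $W$ is conditionally Gaussian with covariance $I-A_B$. If $W$ is instead shifted by a fixed $\mu$, then $y_t$ has conditional law $N(\langle e_t,\mu\rangle,1)$. If at most $M$ distinct allocations are queried, then*

$$0\preceq A_B\preceq I,\qquad \operatorname{tr}A_B\le\min\{M,\ B\tau^2/\sigma^2\}.$$

*Proof.* The distributional statements follow by successive Gaussian conditioning. The matrix $A_B$ is the $W$-block of the projector onto the span of the queries. Hence $0\preceq A_B\preceq I$, and its rank is at most $M$.

For each input, choose an orthonormal basis of the span of the features queried on it. A basis vector $u$ for input $i$ defines a functional with $\tau u$ in the $W$-block and $\sigma u$ in block $i$. These functionals, at most $B$ in all, span the queries. If they are the columns of $\Xi$, then $\Xi^\top\Xi\succeq\sigma^2I$. The projector is therefore at most $\Xi\Xi^\top/\sigma^2$, whose $W$-block has trace at most $B\tau^2/\sigma^2$. ∎

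To obtain bounded losses, we will condition the law of $\xi_i$ on a symmetric event. This preserves its zero mean. If that event fails with probability $\kappa$, the law of the observations changes by at most $B\kappa$ in total variation.

### 5.2 Calibration in every model

*Proof of Theorem 2(a).* Let $\gamma$ be standard Gaussian in $\mathbb R^P$. Following Lewis [13], choose a linear map $u:\mathbb R^P\to V$ of maximal absolute determinant subject to $\mathbb E\|u\gamma\|_\infty\le1$. For positive semidefinite $X$ and $t>0$, maximality and the triangle inequality give

$$\det(I+tX)\le\big(1+t\,\mathbb E\|uX\gamma\|_\infty\big)^P.$$

Differentiating at zero gives

$$\mathbb E\|uX\gamma\|_\infty\ge\operatorname{tr}X/P.\tag{9}$$

Define $\Phi$ by $(u\gamma)(a)=\langle\gamma,\Phi(a)\rangle$. Let the loss be $1/2$ plus (8), with $\tau=C_1\varepsilon$ and $\sigma=c/\sqrt{\log(P/\varepsilon)}$.

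Suppose $B\le cP/(\varepsilon^2\log(P/\varepsilon))$, with $c$ small in terms of $C_1$. Lemma 8 gives $\operatorname{tr}A_B\le P/2$. By (9), the conditional fluctuation $\tau u(I-A_B)^{1/2}\gamma$ of $R$ has expected supremum at least $\tau/2$.

The median of a norm of a centered Gaussian vector is at least a constant times its mean [14, Section 3.1]. By Anderson's inequality, translating a centered Gaussian cannot increase the mass of a symmetric convex set. For large $C_1$, every estimator therefore succeeds with probability at most $1/2$.

For small $\varepsilon$, Markov's inequality gives $\tau\|uW\|_\infty\le1/4$ with probability at least $19/20$. Gaussian concentration gives $\sigma\|u\xi_i\|_\infty\le1/4$ except with probability $1/(20B)$. On these events the losses lie in $[0,1]$. A valid procedure would thus succeed in the Gaussian experiment with probability at least $\frac23\cdot\frac{19}{20}-\frac1{20}>\frac12$, a contradiction.

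If at most $P/2$ distinct allocations are queried, take $\sigma=0$ and use the other trace bound in Lemma 8. ∎

### 5.3 The number of inputs

For selection from a wide set, we use losses that depend only on the designated $\lfloor G/2\rfloor$ tensors. Each is read as one bit, recording whether it has the lowest width. Every bit assignment is feasible.

*Proof of Theorem 2(b).* Write the bits as $s\in\{\pm1\}^n$, with $n=\lfloor G/2\rfloor$. Draw a hidden $\theta\in\{\pm1\}^n$ uniformly. An input consists of a uniform index $i$ and a sign $\zeta$ with conditional mean $-10\varepsilon\theta_i$. Its loss is $(1+\zeta s_i)/2$.

The regret of $s$ is $10\varepsilon$ times the fraction of coordinates where it differs from $\theta$. An $\varepsilon$-selector therefore has expected error fraction at most $\frac23\cdot\frac1{10}+\frac13=0.4$.

Flipping one $\theta_i$ changes the law of $N$ fully revealed inputs by relative entropy at most $CN\varepsilon^2/n$. If $N\le cn/\varepsilon^2$, Pinsker's inequality bounds the total variation by $0.1$. Each coordinate is then wrong with probability at least $0.45$, a contradiction. The calibration bound follows because calibration implies selection. ∎

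This loss is the square of the additive output $(1+\zeta s_i)/2$, and the proof reveals entire inputs. It therefore also proves the output lower bound in Theorem 3.

### 5.4 Selecting one allocation

A selector need not learn all of $R$, so Theorem 2(a) does not bound its cost. We hide a good allocation among the words of a sparse code. The code is small enough that a random background rarely creates a competitor. Its words also have enough independence that a small queried subspace rarely aligns with the hidden one.

**Lemma 9.** *Let $s^1,\ldots,s^r$ be independent uniform sign vectors in $\mathbb R^n$, and put $\Phi=n^{-r/2}s^1\otimes\cdots\otimes s^r$. There is $C_0=C_0(r)\ge1$ such that, for $0\preceq A\preceq I$ and even $\nu\ge2$,*

$$\big(\mathbb E(\Phi^\top A\Phi)^{\nu/2}\big)^{1/\nu}\le C_0\Big(\sqrt{\operatorname{tr}A/n^r}+\sqrt{\nu/n}\Big).$$

*The same bound holds if the $rn$ signs are only $r\nu$-wise independent and uniform.*

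*Proof.* Concentration for Rademacher sums [14, Theorem 4.7] gives

$$\big(\mathbb E|Xs|^\nu\big)^{1/\nu}\le C\big(\|X\|_F+\sqrt\nu\,\|X\|\big)$$

for every matrix $X$. Apply this to $X(s^1\otimes\cdots\otimes s^r)$ in the variable $s^1$. The operator norm in that variable is at most $n^{(r-1)/2}\|X\|$. The Frobenius norm in that variable equals $|X'(s^2\otimes\cdots\otimes s^r)|$, for a reshaping $X'$ with $\|X'\|_F=\|X\|_F$ and $\|X'\|\le\sqrt n\|X\|$.

Induction bounds the moment by $C_0(\|X\|_F+\sqrt\nu\,n^{(r-1)/2}\|X\|)$. Take $X=A^{1/2}$ and divide by $n^{r/2}$. The last assertion holds because $(\Phi^\top A\Phi)^{\nu/2}$ has degree at most $r\nu$ in the signs. ∎

*Proof of Theorem 2(c).* All constants may depend on $r$. Set

$$n=\lfloor G/(4r+2)\rfloor,\qquad \lambda=\frac1{20C_0},\qquad \alpha=\frac{\lambda^2}{100},\qquad m=\lceil\alpha n\rceil.$$

Suppose a selector uses $B\le cn^r/\varepsilon^2$ evaluations, with $c$ sufficiently small.

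*The code.* We use the usual random construction of a sparse parity-check matrix [15]. Each of $rn$ output bits is the parity of three seed bits, with indices chosen independently from $[m]$. A given set of $k$ parities sums to zero only if its $3k$ indices can be matched in equal pairs. This has probability at most $(3k/m)^{3k/2}$. For a small constant $\beta>0$,

$$\sum_{1\le k\le\beta n}\Big[\frac{ern}{k}\Big(\frac{3k}{m}\Big)^{3/2}\Big]^k\le\sum_{k\ge1}3^{-k}<1.$$

Fix indices for which every set of at most $\beta n$ parities is linearly independent. A uniform seed then gives $\lfloor\beta n\rfloor$-wise independent outputs.

Use $m+2rn\le\lfloor G/2\rfloor$ allocation bits: the seed $w$, outputs $o_i$, and carries $u_i$. If output $i$ uses indices $i_1,i_2,i_3$, its constraint is $w_{i_1}+w_{i_2}+w_{i_3}=o_i+2u_i$. Define the quadratic penalty

$$\phi(a)=\frac1{9rn}\sum_i\big(w_{i_1}+w_{i_2}+w_{i_3}-o_i-2u_i\big)^2\in[0,1].$$

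Let $\mathcal N$ contain the bit assignments violating at most $\eta rn$ constraints. For a small constant $\eta\in(0,1)$ and large $n$,

$$|\mathcal N|\le2^m\sum_{j\le\eta rn}\binom{rn}{j}3^j\le e^{2\alpha n}.$$

Outside $\mathcal N$, we have $\phi\ge\eta/9$.

*The losses.* Split the signs $(-1)^{o_i}$ into $r$ blocks of length $n$, and define $\Phi(a)$ as in Lemma 9. Let $a^*$ satisfy all constraints for a uniform seed, and write $\Phi^*=\Phi(a^*)$. With $\tau=4\varepsilon/(\lambda\sqrt n)$ and $\sigma=c_1/\sqrt n$, the loss on input $i$ is

$$\frac12+\frac{\phi(a)}4+\big\langle\tau W-4\varepsilon\Phi^*+\sigma\xi_i,\Phi(a)\big\rangle.\tag{10}$$

It has order at most $r$. Each $\Phi(a)$ is a unit vector. Gaussian tails and union bounds give, with probability $1-o(1)$,

$$\max_{a\in\mathcal N}\tau|\langle W,\Phi(a)\rangle|\le\varepsilon,\qquad \max_a\tau|\langle W,\Phi(a)\rangle|\le\frac{8\varepsilon\sqrt r}{\lambda}.\tag{11}$$

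Take $\varepsilon$ small enough that $4\varepsilon+8\varepsilon\sqrt r/\lambda\le\eta/36$.

Since $\varepsilon\ge2^{-G}$, we have $B\le e^{Cn}$. For small $c_1$, the event $\max_a\sigma|\langle\xi_i,\Phi(a)\rangle|\le1/8$ fails with probability $o(1/B)$. Conditioning the input law on this event makes (10) a valid loss whenever (11) holds.

Under (11), $R(a^*)\le1/2-3\varepsilon$, while $R\ge1/2$ outside $\mathcal N$. A successful output $\widehat a$ has $R(\widehat a)\le1/2-2\varepsilon$. It must therefore lie in $\mathcal N$ and satisfy

$$\langle\Phi(\widehat a),\Phi^*\rangle\ge1/4.\tag{12}$$

Thus (12) has probability at least $2/3-o(1)$ in the untruncated Gaussian experiment.

*The information bound.* Apart from known terms, (10) is (8) with $W$ shifted by $-\lambda\sqrt n\,\Phi^*$. Call this experiment $\mathbb P_1$. Let $\mathbb P_0$ omit the shift, so that $a^*$ is independent of all observations.

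Append one final query, of the $W$-block alone, in direction $\Phi(\widehat a)$. This increases the trace in Lemma 8 by at most one. Put $v_t=\Phi^{*\top}A_t\Phi^*$. This nondecreasing quantity is the squared length of the projection of $(\Phi^*,0)$ onto the span of the first $t$ queries. Event (12) implies $v_{B+1}\ge1/16$.

Choose an even $\nu$, proportional to $n$, such that

$$r\nu\le\beta n,\qquad v_*:=(2eC_0)^2\nu/n<1/16.$$

By Lemma 8 and the choice of $c$,

$$\operatorname{tr}A_{B+1}\le\frac{16\varepsilon^2B}{\lambda^2c_1^2}+1\le\nu n^{r-1}.$$

Let $\mathcal E=\{v_{B+1}>v_*\}$. Under $\mathbb P_0$, the matrix $A_{B+1}$ is independent of $a^*$. Lemma 9 and Markov's inequality give $\mathbb P_0(\mathcal E)\le e^{-\nu}$.

Record $a^*$, the procedure's randomness, and the values $y_t$ for as long as $v_t\le v_*$. Given $a^*$, the value $v_t$ is known before $y_t$ is observed, so this record determines $\mathcal E$. By Lemma 8 and the chain rule, the relative entropy of its law under $\mathbb P_1$ from its law under $\mathbb P_0$ is

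$$\frac{\lambda^2n}{2}\,\mathbb E_1\!\sum_{t:\,v_t\le v_*}\langle e_t,\Phi^*\rangle^2\le\frac{\lambda^2nv_*}{2}\le\frac{\nu}{20}.$$

Data processing gives

$$\mathbb P_1(\mathcal E)\,\ln\frac1{\mathbb P_0(\mathcal E)}\le\frac\nu{20}+\ln2.$$

Hence $\mathbb P_1(\mathcal E)\le1/10$ for large $n$. This contradicts the probability of (12). ∎

### 5.5 Scalar losses of additive outputs

It remains to place the instances for $r=2$ in the additive-output class. Let $f$ be a quadratic function of signs $s$ with values in $[0,1]$. Write

$$f=\mathbb Ef+b^\top Mb,\qquad b=(1,s),$$

with $M$ symmetric and zero on the diagonal. The form $b^\top Mb$ is even and multilinear, so its range on the solid cube has length at most one. Polarization gives $|b^\top Mb'|\le1$ for all sign vectors $b,b'$.

Grothendieck's inequality [16] then gives $|\langle M,X\rangle|\le2$ for every positive semidefinite $X$ with unit diagonal. By semidefinite duality, there is a diagonal $N$ with $M+N\succeq0$ and $\operatorname{tr}N\le2$. Add $2-\operatorname{tr}N+\mathbb Ef\ge0$ to the first diagonal entry of $M+N$, and call the result $M'$. Then $M'\succeq0$ and $b^\top M'b=f+2$.

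The output $z=(M'/3)^{1/2}b$ is additive, and $|z|^2=(f+2)/3\le1$. Apply this construction to each input. Scalar observations change by a known affine map, and regret is divided by three. Theorem 2(c) now gives the scalar lower bound and completes the proof of Theorem 3. ∎

## 6 Discussion

For the bounded low-order losses studied here, the competition between profiles and inputs comes from evaluating every profile on every input. Letting each input's observed losses guide its evaluations saves nearly a factor of $G$. For additive outputs under squared loss, retaining vectors saves nearly another factor of $G$. Neither budget can be improved by more than logarithmic factors in the stated ranges.

Accuracy is absolute, on a scale where the largest loss is one. The guarantees weaken when the relevant loss differences are much smaller than that scale. Teacher KL, clipping, and serial nonlinearities generally break exact low order. Theorem 1 still applies, but it then estimates $\Pi R$ and depends on a sensitivity that can be as large as $G$. Theorem 3 requires exact output additivity.

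The logarithmic factors are large, and no experiments were run, so the bounds do not predict gains for the five-tensor networks of [1]. The lower bounds describe worst cases in the observation model. Each estimate can be evaluated at a given allocation in polynomial time, but minimizing it under a storage constraint remains a separate computational problem.
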